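# Exponentiated Gradient Is Nearly Optimal for Sparse Neurons Among Deterministic Algorithms With Small Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*— The loss bounds of the exponentiated gradient algorithm EG$^\pm$ for a single neuron grow with the product $UX$ of the 1-norm of the target and the maximum norm of the instances. If only $k$ of the $N$ inputs are relevant and the outcomes are bounded and almost noise-free, then storing about $k$ examples gives a loss of $O(k\log N)$ instead. We prove that deterministic algorithms cannot obtain this improvement with much less memory. Suppose that $k$ and $UX$ lie between fixed powers of $\log N$ and small fixed powers of $N$. Then, for any sigmoid transfer function and large $N$, every deterministic algorithm with at most $kN/\mathrm{polylog}\,N$ bits of memory can be forced to incur matching loss $(UX)^2/\mathrm{polylog}\,N$ while a $k$-sparse neuron has loss at most $1/N$. In a similar range, the square root term that EG$^\pm$ pays on noisy data is also necessary. No restriction is placed on running time or on the form of the hypotheses. EG$^\pm$ needs only $O(N\log N)$ bits, so in this range it is optimal up to logarithmic factors.**

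***Index Terms*— Exponentiated gradient algorithm, lower bounds, matching loss function, memory-bounded learning, sparse targets.**

## I. Introduction

A neuron with weight vector $u\in\mathbf R^N$ and transfer function $\phi$ maps an instance $x$ to $\phi(u\cdot x)$. We assume that $\phi$ is a *sigmoid*, meaning that $0<\phi'\le Z$ for a constant $Z$. Errors are measured by the *matching loss*

$$L_\phi(y,\hat y)=\int_{\phi^{-1}(y)}^{\phi^{-1}(\hat y)}(\phi(z)-y)\,dz. \tag{1}$$

For a sequence $S$ of examples $(x_t,y_t)$, let $\mathrm{Loss}_\phi(A,S)$ and $\mathrm{Loss}_\phi(u,S)$ be the total losses of an on-line algorithm $A$ and of a fixed weight vector $u$.

Helmbold, Kivinen, and Warmuth [9] analyzed the algorithm EG$^\pm$ of [11] in this setting. If $\|x_t\|_\infty\le X$, $\|u\|_1\le U$, and $\mathrm{Loss}_\phi(u,S)\le K$, then a suitable learning rate gives

$$\mathrm{Loss}_\phi(\mathrm{EG}^\pm,S)\le \mathrm{Loss}_\phi(u,S)+2UX\sqrt{KZ\ln(2N)}+4(UX)^2Z\ln(2N). \tag{2}$$

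They concluded that EG$^\pm$ is well suited to sparse targets. They also asked whether the norms in such bounds are necessary, having noticed that an algorithm that remembers the span of its past instances can sometimes avoid them.

For sparse targets this question is particularly pointed, because sparsity enters (2) only through $U$. For a target with $k$ weights equal to $\pm1$, the noise-free bound is of order $k^2\ln N$, although the target has only $O(k\ln N)$ bits. With larger weights the gap grows further. The usual lower bounds [11] cannot account for this gap. They hold for all algorithms, and an algorithm that stores $O(k\ln N)$ examples closes it (Theorem 3).

We show that the gap is the price of not storing examples. When $N$ is polynomially larger than $k$ and $UX$, a deterministic algorithm that has room for $k/\mathrm{polylog}\,N$ examples cannot improve on (2) by more than logarithmic factors, even for $k$-sparse targets. This covers any update rule or tuning scheme that fits in that memory. It also covers backpropagation in a network with $kN/\mathrm{polylog}\,N$ parameters of logarithmic precision, run from a fixed start vector.

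Memory lower bounds for learning are known in several other settings. Following Raz [16], strong bounds were obtained for sparse parities [6], [12]. For real linear problems, Sharan, Sidford, and Valiant [18] and Dagan, Kur, and Shamir [4] showed limitations of subquadratic memory. Related bounds hold for convex optimization [14], [15], and Blanchard [2] proved that gradient descent is Pareto-optimal for feasibility problems. Applied to the $k$ relevant inputs, these real-valued results concern memories of at most about $k^2$ bits. In our range that is less than the size of one weight vector. The bounds of Steinhardt and Duchi [19] for sparse regression also concern sublinear memory.

The closest work is by Brown, Bun, and Smith [3]. For several classes with $\kappa$-bit targets, including sparse linear classifiers over quadratic features, they show that learning from about $\kappa$ examples requires memory for about $\kappa$ examples. Their bounds allow randomization, but they weaken as the number of examples grows. Our memory bound stays near $kN$ for all losses up to nearly that of EG$^\pm$, and this loss can be superpolynomial in $k$.

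Section II defines the model and Section III states the bounds. Section IV presents the theorem on which they rest, and Section V lists open problems. The proofs are in the Appendix.

## II. Algorithms With Bounded Memory

An *$M$-bit algorithm* keeps one of $2^M$ states between trials. Its prediction, which lies in the range of $\phi$, is a function of the state and $x_t$. Its next state is a function of the state, $x_t$, and $y_t$. These are arbitrary Borel functions, and they may depend on $t$ and on all parameters of the problem. Computation within a trial is therefore free, but the algorithm is deterministic.

A vector is *$k$-sparse* if it has at most $k$ nonzero components. Throughout, $\lambda=\lceil\log_2N\rceil$, and $N$ exceeds a constant that depends only on $\phi$. The lower bounds assume

$$\lambda^{43}\le k\le N^{1/11},\qquad \lambda^{14}\le UX\le N^{1/22},\qquad M\le kN/\lambda^{43}. \tag{3}$$

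The exponents have not been optimized, and the results are asymptotic.

## III. Relative Loss Bounds for Sparse Targets

The first theorem matches the last term of (2).

**Theorem 1:** Assume (3), and let $A$ be an $M$-bit algorithm. There are a sequence $S$ with $\|x_t\|_\infty\le X$ and a $k$-sparse vector $u\in\{-U/k,0,U/k\}^N$ such that

$$\mathrm{Loss}_\phi(u,S)\le 1/N\qquad\text{and}\qquad \mathrm{Loss}_\phi(A,S)\ge (UX)^2/\lambda^{26}.$$

The sequence has at most $N$ trials, and in each of them

$$|\phi^{-1}(y_t)|\le1,\qquad |u\cdot x_t-\phi^{-1}(y_t)|\le 1/N. \tag{4}$$

The second theorem matches the square root term.

**Theorem 2:** Assume (3) and $(UX)^2\le K\le N^{1/11}$, and let $A$ be an $M$-bit algorithm. There are a sequence $S$ with $\|x_t\|_\infty\le X$ and a $k$-sparse $u$ with $\|u\|_1\le U$ such that $\mathrm{Loss}_\phi(u,S)\le K$ and

$$\mathrm{Loss}_\phi(A,S)\ge \mathrm{Loss}_\phi(u,S)+UX\sqrt K/\lambda^{26}.$$

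The sequence has at most $N$ trials, and its outcomes lie in $\phi([-1,1])$.

Both losses, and the memory size in Theorem 1, are tight up to powers of $\lambda$. This follows by standard methods.

**Theorem 3:** Let $1\le UX\le N$. Consider sequences of at most $N$ trials with $\|x_t\|_\infty\le X$ and outcomes in $\phi([-1,1])$.

1. An $O(N\log N)$-bit version of EG$^\pm$ satisfies (2) with $\ln(2N)+1$ in place of $\ln(2N)$.
2. There is an $O(kN\log^2N)$-bit algorithm with loss $O(Zk\log N)$ whenever (4) holds for some $k$-sparse $u$ with $\|u\|_1\le U$.

To illustrate, take $U=k$ and $X=1$, with $\lambda^{43}\le k\le N^{1/22}$. The targets then lie in $\{-1,0,1\}^N$, as in the sparse example of [9], and the instances lie in $[-1,1]^N$. Up to logarithmic factors, the best achievable loss stays at $k^2$ as the memory grows from $N$ to $kN$, and then drops to $k$.

For a larger separation, fix $c\ge2$ and take $k=\lambda^{43+c}$ and $UX=N^{1/22}$. With $N\lambda^c$ bits the loss can be forced up to $N^{1/11}/\lambda^{26}$. With a polylogarithmic factor more memory it is polylogarithmic.

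The proof also applies to thresholded neurons. Lemma 5 forces $(UX)^2/\lambda^{25}$ mistakes on a sequence that a $k$-sparse $u$ with $\|u\|_1\le U$ classifies perfectly, with margin at least $1/2$. Thus, under (3), the quadratic dependence on the inverse margin in bounds of the Winnow type [13] is necessary as well.

## IV. Sparse Solutions That Small Memories Cannot Exclude

A *program with $M$ bits* reads the rows of a real $T\times n$ matrix in order, keeps one of at most $2^M$ states between rows, and finally accepts or rejects. Its transitions are Borel functions that may depend on time.

Put $L=4\lambda$ and $n=\lfloor N/L\rfloor$. For $k=Lm$, divide $\{1,\dots,k\}$ into blocks $J_1,\dots,J_L$ of $m$ consecutive positions. A *code* is a pair $(R,w)$ with $R\in\{1,\dots,n\}^k$ and $w\in\{-1,1\}^k$. It represents the $k$-sparse vector

$$u(R,w)=\sum_{p=1}^L2^{-p}\sum_{j\in J_p}w_je_{R_j}\in\mathbf R^n .$$

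**Theorem 4:** Let $\lambda^{41}\le k=Lm\le n^{1/10}$ and $T=2^d\le n^{1/10}$. Suppose that a program with $kn/\lambda^{41}$ bits accepts a standard Gaussian $T\times n$ matrix with probability at least $3/4$. Then for every $a\in\mathbf R^T$ with $\|a\|_2\le m/\lambda^{10}$ there are an accepted matrix $H$ and a code $(R,w)$, with distinct indexes $R_j$, such that

$$\|Hu(R,w)-a\|_\infty\le n^{-2}.$$

When $T$ is much larger than $k$, a Gaussian matrix is very unlikely to have such a solution. The theorem says that a small memory can never make sure of this. To obtain loss bounds, we let the program accept when the learner often errs on random labels. The theorem then supplies an accepted sequence whose labels come from a sparse neuron.

The proof is a recursion on time intervals. We fix the state at the midpoint of an interval, after which the two halves can be chosen independently. This state may nearly determine a few linear combinations of the rows, such as a stored example or a sum of gradients. We fix these combinations as well. There are only about $M/n$ of them per level, so many codes satisfy the resulting constraints (Lemma 9).

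The induction hypothesis is that *every* large family of such codes has a member that can be completed to a solution on a given half. Hence the codes that fail on the left form a small family, and so do those that fail on the right. Some code therefore succeeds on both. The constraints accumulate over the $\log T$ levels of the recursion and not over the $T$ trials, which is why the memory bound does not decay with $T$.

Several ingredients have earlier sources. The midpoint recursion goes back to Savitch [17]. The fixing of combinations adapts the density-restoring partitions of Göös et al. [7], [8] from coordinates to subspaces, and Raz [16] also represents memory states by affine subspaces. The choice of signs in Lemma 9 is related to on-line vector balancing [1].

## V. Open Problems

Theorem 4 produces one bad sequence for each program, so it says nothing about algorithms with private random bits. It would be interesting to know whether these can exploit sparsity in nearly linear memory.

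Our target has loss at most $1/N$ rather than zero. Algorithms that rely on infinitely precise noise-free outcomes are therefore not ruled out. Finally, the logarithmic factors and the range (3) can surely be improved.

## Appendix A. Proofs of the Bounds

Unmarked norms are Euclidean norms or the corresponding operator norms. We write $P_\Lambda$ for the orthogonal projection onto $\Lambda$, and $\Lambda'\ominus\Lambda$ for the orthogonal complement of $\Lambda$ in $\Lambda'$.

### A.1. From Programs to Loss Bounds

A *sign machine* with $M$ bits reads instances in $[-1,1]^N$. For each instance it outputs a sign and changes its state.

**Lemma 5:** Let $k$ and $M$ be as in (3), and let $\lambda^{13}\le B\le N^{1/21}$. For every sign machine with $M$ bits there are $\lceil B^2/\lambda^{25}\rceil$ instances $x_t$ and a $k$-sparse $v\in\{-1,0,1\}^N$ such that the outputs $\sigma_t$ satisfy $|(B/k)\,v\cdot x_t-\sigma_t|\le1/N$.

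*Proof:* Let $m=\lfloor k/L\rfloor$ and $\gamma=k\lambda/B$. Let $T$ be the largest power of two with $\gamma\sqrt T\le m/\lambda^{10}$. Then $B^2/(128\lambda^{24})\le T\le B^2\le n^{1/10}$. For $g\in[-\lambda,\lambda]^n$ put

$$x(g)=(2^{-1}g,\dots,2^{-L}g,0,\dots,0)/\lambda\in[-1,1]^N.$$

Given $\xi\in\{-1,1\}^T$, define a program as follows. On reading row $g_t$, it rejects if $\|g_t\|_\infty>\lambda$. Otherwise it computes the sign that the machine would output on $x(g_t)$. It feeds $x(g_t)$ to the machine if this sign is $\xi_t$, and skips the row if not. It accepts if at least $T/4$ rows were fed. The program needs at most $M+\lambda\le Lmn/\lambda^{41}$ bits.

For uniformly random $\xi$, each row is fed with conditional probability $1/2$. Hence for some $\xi$ a Gaussian matrix is accepted with probability at least $3/4$. Apply Theorem 4 with sparsity $Lm$ and $a=\gamma\xi$.

For $j\in J_p$, give $v$ the entry $w_j$ at position $R_j$ of the $p$th copy of $g$. Then $(B/k)\,v\cdot x(g)=u(R,w)\cdot g/\gamma$. On row $t$ of $H$ this is within $n^{-2}/\gamma\le1/N$ of $\xi_t$. The first $\lceil B^2/\lambda^{25}\rceil$ rows that were fed give the sequence. □

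*Proof of Theorem 1:* On input $x$, let the machine compute the prediction $\hat y$ of $A$ on $Xx$. It outputs $\sigma=1$ if $\hat y\le\phi(0)$ and $\sigma=-1$ otherwise, and it gives $A$ the outcome $\phi(\sigma)$. Each trial costs $A$ at least the positive constant $\min_\sigma L_\phi(\phi(\sigma),\phi(0))$.

Apply Lemma 5 with $B=UX$, and put $u=(U/k)v$. Then (4) holds. By (1) we have $L_\phi(\phi(z),\phi(z'))\le Z(z-z')^2/2$, so $u$ loses at most $Z/(2N^2)$ per trial. □

*Proof of Theorem 2:* Fix $\delta>0$ with $\phi(0)\pm\delta\in\phi([-1,1])$. Let $q=\lfloor\sqrt K/(UX)\rfloor$ and $\alpha=\delta/(Z\sqrt{3q})$.

Suppose that one instance is repeated $q$ times, with independent outcomes $y_i$ uniform on $\phi(0)\pm\delta$. By (1), the expected loss of $A$ is at least that of the prediction $\phi(0)$. Also

$$L_\phi(y,\phi(z))-L_\phi(y,\phi(0))\le Zz^2/2-z(y-\phi(0)).$$

Let $\sigma$ be the sign of $\sum_i(y_i-\phi(0))$. This sum has expected absolute value at least $\delta\sqrt{q/3}$. So for some choice of outcomes, the loss of $A$ exceeds that of the prediction $\phi(\sigma\alpha)$ by at least

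$$\alpha\delta\sqrt{q/3}-qZ\alpha^2/2=\delta^2/(6Z).$$

On input $x$, let the machine run $A$ on $q$ copies of $Xx$ with the first such choice of outcomes, and output $\sigma$. Apply Lemma 5 with $B=UX/\alpha$, which lies in the required range, and put $u=(U/k)v$.

With constants depending on $\phi$, there are $O(K/\lambda^{25})$ trials. In each of them the loss of $u$ is $O(1)$, and it is within $O(1/N)$ of the loss of $\phi(\sigma\alpha)$. Thus $\mathrm{Loss}_\phi(u,S)\le K$. The excess loss of $A$ is at least $B^2\delta^2/(6Z\lambda^{25})-o(1)\ge UX\sqrt K/\lambda^{26}$. □

### A.2. Typical Matrices

Sections A.2–A.5 prove Theorem 4. We fix the program, merge its accepting final states, and put

$$M=kn\lambda^{-41},\quad \epsilon=\lambda^{-3},\quad\theta=\lambda^{-10},\quad\kappa=\lambda^{-17},\quad r=k\lambda^{-23}.$$

Note that $M\ge n$ and $d\le\lambda/10$. We write $[y]$ for the vector $y$ with its components clipped to $[-\lambda,\lambda]$. All intervals $I$ are dyadic subintervals of $\{1,\dots,T\}$.

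For each $I$ and each subspace $\Lambda\subseteq\mathbf R^I$, fix a $(1/n)$-net $C(I,\Lambda)$ of the unit sphere of $\mathbf R^I\ominus\Lambda$, with at most $(3n)^T$ points. A pair $(I,\Lambda)$ is *admissible* if it can be reached from $(\{1,\dots,T\},\{0\})$ by moves of two kinds:

- adding a vector of $C(I,\Lambda)$ to $\Lambda$;
- replacing $I$ by one of its halves, and $\Lambda$ by its coordinate projection onto that half.

At most $3T$ consecutive moves are possible. The number $Q$ of admissible pairs therefore satisfies $\ln Q=O(T^2\lambda)=O(n^{1/5}\lambda)$.

A *test subspace* of $\mathbf R^I$ is a subspace of dimension at most $r$ of one of two kinds. If $|I|=1$, it is $\mathbf R^I$ or $\{0\}$. Otherwise it is $(\Lambda_0\oplus\Lambda_1)\ominus\Lambda$, where $\Lambda$ is admissible for $I$, the $\Lambda_i$ are admissible for its halves, and $\Lambda\subseteq\Lambda_0\oplus\Lambda_1$.

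Given a matrix $G$, a test subspace $\Gamma$, and a tuple $R$, let $Y$ consist of the columns $R_1,\dots,R_k$ of $P_\Gamma G$. Let $Y_p$ consist of the columns of $Y$ in block $J_p$. We call $Y$ *good* if

$$\|Y_pY_p^{\mathrm T}-mP_\Gamma\|\le m/10\quad\text{for all }p, \tag{5}$$

$$\|Y^{\mathrm T}c-[Y^{\mathrm T}c]\|\le\epsilon\sqrt k\quad\text{for all unit }c\in\Gamma. \tag{6}$$

A matrix $G\in\mathbf R^{I\times n}$ is *typical* if its entries lie in $[-\lambda,\lambda]$ and, for each test subspace of $I$ or of a subinterval, $Y$ is good for all but a fraction $n^{-1/3}$ of the tuples $R$. Both halves of a typical matrix are typical.

**Lemma 6:** A standard Gaussian $T\times n$ matrix is typical with probability $1-o(1)$.

*Proof:* Fix $\Gamma$ and a tuple $R$ with distinct entries. In an orthonormal basis of $\Gamma$, the matrix $Y$ is standard Gaussian. The singular values of $Y_p$ lie within $\sqrt r+\sqrt m/100$ of $\sqrt m$, except with probability $2e^{-m/20000}$ [5]. This gives (5), and hence $\|Y\|\le2\sqrt k$.

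The function $y\mapsto\|y-[y]\|$ is 1-Lipschitz, and its Gaussian mean is at most one. By Gaussian concentration it exceeds $\epsilon\sqrt k/2$ with probability at most $e^{-\epsilon^2k/9}$. A union bound over an $(\epsilon/4)$-net of size $(9/\epsilon)^r$ gives (6). So $Y$ is good except with probability $1/n$.

Among the tuples with distinct entries, the fraction for which $Y$ is not good is a U-statistic of order $k$ in $n$ independent columns. By Hoeffding's inequality [10], it exceeds its mean by $\tau$ with probability at most $\exp(-2\lfloor n/k\rfloor\tau^2)$. For $\tau=n^{-1/3}/2$ this is at most $\exp(-n^{7/30}/4)$, which allows a union bound over the at most $Q^3+2T$ test subspaces.

Tuples with repeated entries form a fraction at most $k^2/n$. Finally, the bound on the entries fails with probability at most $2Tne^{-\lambda^2/2}$. □

### A.3. Splitting a Source

For a matrix $F$ with columns in $\Lambda$, let $\gamma_{\Lambda,F}$ be the law of a standard Gaussian $G\in\mathbf R^{I\times n}$ conditioned on $P_\Lambda G=F$. A *source* on an admissible pair $(I,\Lambda)$, with *fixed part* $F$, is a probability distribution $\nu$ on typical matrices with the following two properties.

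1. Its density with respect to $\gamma_{\Lambda,F}$ is bounded by some $e^\Delta$.
2. For every $c\in C(I,\Lambda)$, the density of $G^{\mathrm T}c$ with respect to the standard Gaussian on $\mathbf R^n$ is at most $e^{2\kappa n}$.

The *cost* of the source is $\Delta+\kappa n\dim\Lambda$. Note that $\Delta\ge0$. The source *leads from $s$ to $s'$* if almost every $G$ takes the program from state $s$ at the start of $I$ to state $s'$ at its end.

**Lemma 7:** Let $\nu$ be a source on $(I,\Lambda)$ that leads from $s$ to $s'$. Let $I_0,I_1$ be the halves of $I$, let $G_0,G_1$ be the corresponding halves of $G$, and let $s(G)$ be the state after $I_0$. There are admissible pairs $(I_i,\Lambda_i)$ with $\Lambda\subseteq\Lambda_0\oplus\Lambda_1$, and an event $E$ with $\nu(E)\ge1/(2Q^2)$, such that the following holds.

For every $G\in E$ there are sources on $(I_0,\Lambda_0)$ and $(I_1,\Lambda_1)$ with fixed parts $P_{\Lambda_i}G_i$. They lead from $s$ to $s(G)$ and from $s(G)$ to $s'$, respectively, and each costs at most $2M$ more than $\nu$.

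*Proof:* Fix $i$, and let $V$ be the projection of $\Lambda$ onto $I_i$. We condition the law of $G_i$ in two steps.

*Fixing the state.* The space $\mathbf R^{I_i}\ominus V$ is orthogonal to $\Lambda$. Hence under $\gamma_{\Lambda,F}$, the law of $G_i$ given $P_VG_i=F'$ is $\gamma_{V,F'}$. As a reference measure for $(s(G),G_i)$, take counting measure times the law of $G_i$ under $\gamma_{\Lambda,F}$. Under $\nu$ this pair has density at most $e^\Delta$.

The marginal density of $(s(G),P_VG_i)$ is below $2^{-M}/10$ with probability at most $1/10$. Outside this event, the law $\nu'$ of $G_i$ given $s(G)$ and $P_VG_i=F'$ has a density $f\le10\cdot2^Me^\Delta$ with respect to $\gamma_{V,F'}$.

*Fixing directions.* Take a Borel version of $f$. For $V'\supseteq V$ and a matrix $H$ with $P_VH=F'$, let $f_{V'}(H)$ be the integral of $f$ with respect to $\gamma_{V',P_{V'}H}$. Thus $f_V=1$.

Start with $V'=V$. As long as some $c\in C(I_i,V')$ satisfies $f_{V'+\mathbf Rc}(H)>e^{\kappa n}f_{V'}(H)$, add the first such $c$ to $V'$. Call the final subspace $V^*(H)$. Then

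$$f_{V^*}(H)\ge e^{\kappa n(\dim V^*-\dim V)}.$$

Condition $\nu'$ on $V^*(H)=V'$ and $P_{V'}H=F''$. The resulting density with respect to $\gamma_{V',F''}$ is

$$\frac{f\cdot\mathbf 1\{V^*=V'\}}{\pi f_{V'}},\qquad\text{where }\pi=\nu'(V^*=V'\mid P_{V'}H=F''). \tag{7}$$

Summing over the at most $Q$ values of $V'$ shows that $\pi<1/(10Q)$ has probability at most $1/10$. Suppose that $\pi\ge1/(10Q)$. Then (7) is at most

$$100Q\,2^Me^{\Delta-\kappa n(\dim V'-\dim V)}.$$

Since $\dim V\le\dim\Lambda$, the cost has grown by at most $M+\ln(100Q)\le2M$.

To check the second property, take $c\in C(I_i,V')$. The density of $H^{\mathrm T}c$ at a point is the average of (7) over the slice on which $H^{\mathrm T}c$ takes that value. If the slice contains no $H$ with $V^*(H)=V'$, the average is zero. Otherwise the stopping rule gives $f_{V'+\mathbf Rc}\le e^{\kappa n}f_{V'}$ on the slice. The average is then at most $10Qe^{\kappa n}\le e^{2\kappa n}$.

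Almost every one of these conditional laws is carried by typical matrices that connect the required states. So both halves yield sources with probability at least $0.6$. Let $E$ be the part of this event on which the two final subspaces take their most likely pair of values. □

### A.4. Meeting a Few Constraints

Let $\Gamma$ be a test subspace. A distribution $\nu$ on typical matrices is *diffuse on $\Gamma$* if for every unit $c\in\Gamma$ and every $v\in[-\lambda,\lambda]^n$,

$$\nu\big(v\cdot[G^{\mathrm T}c]\ge\epsilon^2n/4\big)\le e^{-\kappa n}. \tag{8}$$

*A source on $(I,\Lambda)$, conditioned on an event of probability at least $e^{-\kappa n}$, is diffuse on every $\Gamma\perp\Lambda$.* To see this, replace $c$ by a nearest point of $C(I,\Lambda)$. This changes the inner product by at most $\lambda^2\sqrt T\le\epsilon^2n/8$. For a standard Gaussian $g$, Hoeffding's inequality gives

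$$\Pr\big(v\cdot[g]\ge\epsilon^2n/8\big)\le\exp(-n\lambda^{-16}/128).$$

Multiplying by the density bound $e^{3\kappa n}$ gives (8).

The next lemma transfers this property from all $n$ columns to $k$ random columns.

**Lemma 8:** Let $\nu$ be diffuse on $\Gamma$. All but a fraction $n^{-1/4}$ of the tuples $R$ have the following two properties. First, $Y$ is good with probability at least $0.99$. Second, for every $\beta\in\mathbf R^k$,

$$\nu\big(Y\text{ is good and }\|Y\beta\|>3\epsilon\sqrt k\,\|\beta\|\big)\le\exp(-k\lambda^{-16}/10). \tag{9}$$

*Proof:* By typicality and Markov's inequality, the first property fails for a fraction at most $100n^{-1/3}$ of the tuples.

Let $\mathcal N$ be a $(1/3)$-net of the unit sphere of $\Gamma$, with $|\mathcal N|\le7^r$. For $c\in\mathcal N$ and independent $G,G'$ drawn from $\nu$, let $v=[G^{\mathrm T}c]$ and $v'=[G'^{\mathrm T}c]$. Write $v_R$ for $(v_{R_1},\dots,v_{R_k})$. Put $\tau=\epsilon^2/(2\lambda^4)$ and

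$$\Psi_{R,c}=\mathrm E\exp(\tau\,v_R\cdot v'_R).$$

For fixed $v,v'$ and uniform $R$, Hoeffding's lemma bounds the mean of the exponential by $\exp(k\tau\,v\cdot v'/n+k\tau^2\lambda^4/2)$. By (8),

$$\mathrm E_R\Psi_{R,c}\le e^{k\tau\epsilon^2/2}+e^{-\kappa n+k\tau\lambda^2}\le2e^{k\tau\epsilon^2/2}.$$

So all but a fraction $1/n$ of the tuples satisfy $\Psi_{R,c}\le2n7^re^{k\tau\epsilon^2/2}$ for every $c\in\mathcal N$.

Fix such an $R$ and a unit vector $\beta$. Let $E_c$ be the event $\beta\cdot v_R\ge\epsilon\sqrt k$. Jensen's inequality on $E_c\times E_c$ gives

$$\Psi_{R,c}\ge\nu(E_c)^2\exp\big(\tau\|\mathrm E(v_R\mid E_c)\|^2\big)\ge\nu(E_c)^2e^{k\tau\epsilon^2}.$$

Therefore $\nu(E_c)\le(2n7^r)^{1/2}\exp(-k\lambda^{-16}/8)$.

If $\|Y\beta\|>3\epsilon\sqrt k$, then $\beta\cdot Y^{\mathrm T}c\ge2\epsilon\sqrt k$ for some $c\in\mathcal N$. If $Y$ is also good, then (6) shows that $E_c$ occurs. A union bound over $\mathcal N$ gives (9). □

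**Lemma 9:** Let $\nu$ and $R$ have the two properties in Lemma 8. Let $W\subseteq\{-1,1\}^k$ have density at least $\exp(-6k\lambda^{-17})$, and let $z\in\Gamma$ satisfy $\|z\|\le\theta m$. With $\nu$-probability at least $0.8$, a fraction at least $\exp(-50k\lambda^{-18})$ of the vectors $w\in W$ satisfy

$$\|P_\Gamma G\,u(R,w)-z\|\le n^{-3}. \tag{10}$$

*Proof:* We couple $G$ with a uniform element $w$ of $W$, in such a way that (10) usually holds and yet $w$ carries little information about $G$.

*The coupling.* Draw $G$ from $\nu$, and then draw $w_1,\dots,w_k$ in order. Define residuals by

$$\rho_0=-z,\qquad\rho_p=\rho_{p-1}+2^{-p}Y_pw_{J_p}.$$

The left-hand side of (10) is $\|\rho_L\|$. At the start of block $p$, put $z_p=-2^p\rho_{p-1}$. If $0<\|z_p\|\le2\theta m$, set

$$\sigma_{J_p}=\frac{\|z_p\|}{m}\,\big[Y_p^{\mathrm T}z_p/\|z_p\|\big].$$

Otherwise set $\sigma_{J_p}=0$. In both cases $|\sigma_j|\le2\theta\lambda$.

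Let $b_j$ be the mean of the $j$th sign of a uniform element of $W$, given that its earlier signs are $w_{<j}$. Let $\bar\sigma_j=\mathrm E(\sigma_j\mid w_{<j})$ under the joint law constructed so far. Given $G$ and $w_{<j}$, draw $w_j$ with mean

$$\mu_j=b_j+(1-|b_j|)(\sigma_j-\bar\sigma_j)\in[-1,1].$$

Since $\mathrm E(\mu_j\mid w_{<j})=b_j$, the vector $w$ is uniform on $W$. Pinsker's inequality and the chain rule give $\mathrm E\|b\|^2\le12k\lambda^{-17}$.

The relative entropy between signs with means $\mu_j$ and $b_j$ is zero if $|b_j|=1$. Otherwise it is at most $(\mu_j-b_j)^2/(1-b_j^2)\le(\sigma_j-\bar\sigma_j)^2$. So the mutual information of $G$ and $w$ is at most $4\theta^2\lambda^2k=4k\lambda^{-18}$. By the data processing inequality, an event that has probability at most $e^{-D}$ for independent $G$ and $w$ has probability at most

$$(4k\lambda^{-18}+1)/D \tag{11}$$

under the coupling.

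*The error terms.* Let $\beta_j=b_j-(1-|b_j|)\bar\sigma_j$ and $\chi_j=|b_j|\sigma_j$. Then

$$w=\sigma-\chi+\beta+(w-\mu),$$

and $\beta$ is a function of $w$ alone. We claim that with probability at least $0.9$, the following statements hold for all $p$.

1. $Y$ is good, and $\|b\|^2\le1200k\lambda^{-17}$.
2. $\|Y_p\beta_{J_p}\|\le3\epsilon\sqrt k\,\|\beta\|$.
3. $\|Y_p(w-\mu)_{J_p}\|\le\theta m/4$.

The first statement fails with probability at most $0.02$.

For independent $G$ and $w$, the event that $Y$ is good and the second statement fails has probability at most $e^{-k\lambda^{-17}}$. This follows from (9) and a union bound over $p$. By (11), its probability under the coupling is at most $5/\lambda$.

Given a good $Y$, the vector in the third statement is a sum of martingale differences. Its mean squared norm is at most $\mathrm{tr}\,Y_pY_p^{\mathrm T}\le1.1mr$. The statement therefore fails for some $p$ with probability at most $18Lr/(\theta^2m)=O(1/\lambda)$. This proves the claim.

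*The residuals.* Assume the three statements, and suppose that $\|z_p\|\le2\theta m$. This is true for $p=1$. By (5) and (6),

$$\|Y_p\sigma_{J_p}-z_p\|\le\|z_p\|\,(0.1+1.1\epsilon\sqrt L)\le\theta m/4.$$

Next,

$$\|Y_p\chi_{J_p}\|\le1.1\sqrt m\cdot2\theta\lambda\|b\|=O(\theta m\lambda^{-7}).$$

Also $\|\beta\|\le\|b\|+2\theta\lambda\sqrt k=O(\sqrt k\,\lambda^{-8.5})$. Since $\theta m=k\lambda^{-11}/4$, the second statement gives $\|Y_p\beta_{J_p}\|=O(\theta m\lambda^{-1/2})$.

Adding the four terms yields $\|Y_pw_{J_p}-z_p\|\le\theta m$. That is, $\|\rho_p\|\le2^{-p}\theta m$, and hence $\|z_{p+1}\|\le2\theta m$. By induction $\|\rho_L\|\le2^{-L}\theta m\le n^{-3}$. So (10) holds with probability at least $0.9$ under the coupling.

*Conclusion.* Call $G$ *poor* if the fraction of $W$ satisfying (10) is below $\exp(-50k\lambda^{-18})$. For independent $G$ and $w$, the event that $G$ is poor and (10) holds has probability at most $\exp(-50k\lambda^{-18})$. By (11), its probability under the coupling is at most $0.1$. Hence $G$ is poor with probability at most $0.2$. □

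### A.5. The Recursion

A family of codes is *$h$-large* if, for a fraction at least $4^{-h}/2$ of the tuples $R$, it contains $(R,w)$ for a fraction at least $\exp(-60hk\lambda^{-18})$ of the sign vectors $w$. We identify codes with their vectors $u$, and we write $a_I$ for the restriction of $a$ to $I$.

**Lemma 10:** Let $|I|=T/2^h$. Let $\nu$ be a source on $(I,\Lambda)$ with fixed part $F$ and cost at most $2(h+1)M$, leading from $s$ to $s'$. Let $\mathcal U$ be an $h$-large family whose members satisfy $\|Fu-P_\Lambda a_I\|\le hn^{-3}$. Then there are $u\in\mathcal U$ and a matrix $H$ leading from $s$ to $s'$ such that

$$\|Hu-a_I\|_\infty\le(d+1)n^{-3}.$$

*Proof:* We use downward induction on $h$. Since $h\le\lambda/10$, the sets of sign vectors in the definition of $h$-large are dense enough for Lemma 9. Also $n^{-1/4}=o(4^{-h})$, because $4^h\le T^2\le n^{1/5}$.

If $h=d$, then $|I|=1$. Apply Lemmas 8 and 9 with $\Gamma=\mathbf R^I\ominus\Lambda$ and $z=P_\Gamma a_I$. They give a row $G$ leading from $s$ to $s'$ and a vector $u\in\mathcal U$ satisfying (10). Together with the assumption on $Fu$, this proves the claim.

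Now let $h<d$, and apply Lemma 7. The new sources cost at most $2(h+2)M$, so

$$\dim\Lambda_i\le\frac{2(d+1)M}{\kappa n}\le\frac r2.$$

Thus $\Gamma=(\Lambda_0\oplus\Lambda_1)\ominus\Lambda$ is a test subspace, and $\nu(\cdot\mid E)$ is diffuse on it. Apply Lemmas 8 and 9 to this distribution with $z=P_\Gamma a_I$, and average over $R$.

We obtain one matrix $G\in E$ with the following property. Let $\mathcal U'$ consist of the members of $\mathcal U$ that satisfy (10). For a fraction at least $0.8(4^{-h}/2-n^{-1/4})\ge4^{-h}/4$ of the tuples, the sign vectors in $\mathcal U'$ have density at least

$$\exp(-(60h+50)k\lambda^{-18})\ge2\exp(-60(h+1)k\lambda^{-18}).$$

Consequently, whenever $\mathcal U'$ is the union of two families, one of them is $(h+1)$-large.

We have $P_\Lambda G=F$ and $\Lambda\oplus\Gamma=\Lambda_0\oplus\Lambda_1$. So every $u\in\mathcal U'$ satisfies

$$\|P_{\Lambda_i}G_iu-P_{\Lambda_i}a_{I_i}\|\le(h+1)n^{-3},\qquad i=0,1.$$

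Say that $u$ *succeeds on the left* if some $H_0$ leading from $s$ to $s(G)$ has $\|H_0u-a_{I_0}\|_\infty\le(d+1)n^{-3}$. Define success on the right in the same way, with $H_1$ leading from $s(G)$ to $s'$.

By the induction hypothesis, the members of $\mathcal U'$ that fail on the left do not form an $(h+1)$-large family. Neither do those that fail on the right. These two families therefore cannot cover $\mathcal U'$, and some $u$ succeeds on both sides. Stacking its matrices $H_0$ and $H_1$ gives $H$. □

*Proof of Theorem 4:* Condition a standard Gaussian matrix on being accepted and typical. By Lemma 6 the resulting density is at most two. This gives a source with $\Lambda=\{0\}$ and cost at most $\ln2$, leading from the initial state to acceptance. The codes with distinct indexes form a $0$-large family. Apply Lemma 10 with $h=0$, and note that $(d+1)n^{-3}\le n^{-2}$. □

### A.6. Upper Bounds

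*Proof of Theorem 3:* For the first part, store the $2N$ unnormalized logarithms of the weights of EG$^\pm$, rounded to multiples of $N^{-2}$ after each update. The learning rate in [9] is at most $1/(2(UX)^2Z)$, so each logarithm changes by $O(1)$ per trial and needs $O(\log N)$ bits. One rounding increases the relative entropy from any fixed probability vector to the weights by at most $N^{-2}$. The telescoping sum in [9, Lemma 3 and Theorem 7] thus gains at most $1/N$, which can be added to the initial distance bound $\ln(2N)$.

For the second part, round the instances to multiples of $1/(UN)$ and the values $\phi^{-1}(y_t)$ to multiples of $1/N$. Call the results $\tilde x_t$ and $\tilde a_t$. The candidates are the $k$-sparse vectors of 1-norm at most $U$ whose components are multiples of $1/(kNX)$. There are $N^{O(k)}$ of them. By (4), rounding $u$ toward zero gives a candidate $v$ with $|v\cdot\tilde x_t-\tilde a_t|\le4/N$ for all $t$.

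The algorithm keeps a list of rounded examples, and calls a candidate *alive* if it satisfies this inequality on the whole list. It computes the median of $v\cdot\tilde x_t$ over the alive candidates, clips it to $[-1,1]$, and applies $\phi$. It stores the example if the median is more than $4/N$ from $\tilde a_t$.

Each stored example eliminates at least half of the alive candidates. So $O(k\log N)$ examples are stored, with $O(N\log N)$ bits each. A trial that is stored costs at most $2Z$, and any other trial costs $O(Z/N^2)$. □
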